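# Non-Conservative Impulse-to-Peak Static State-Feedback Control of Parabolic PDEs Under a Boundary Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convex conditions for impulse-to-peak (I2P) control of linear PDEs in partial integral equation (PIE) form are only sufficient. We give conditions that are necessary and sufficient for a strict bound. They apply to well-posed, exponentially stabilizable PIEs with bounded outputs and independent disturbance channels. Given one stabilizing gain and a crude bound on its transients, a sequence of semidefinite programs converges to the optimal I2P norm under dynamic linear state feedback. Our main result is that *static* gains with polynomial kernels approach the same value for one-dimensional parabolic systems with symmetric diffusion, Dirichlet or Robin boundary conditions and in-domain inputs, provided the input profiles satisfy a boundary rank condition. This condition is generic when there are fewer disturbances than twice the number of PDE states. We also show that the earlier conditions can miss the static optimum by an arbitrarily large factor on scalar reaction-diffusion equations.

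## I. Introduction

Actuator limits and temperature limits constrain a signal at every instant, and the impulse-to-peak (I2P) norm measures how close a sudden disturbance brings a system to such a limit. Thomas, Shivakumar and Mohammadpour Velni [1] recently made this norm accessible for PDEs. Using the partial integral equation (PIE) representation [2], they showed that a PIE and its dual have the same I2P norm. From this they derived linear PI inequalities (LPIs) that suffice for a norm bound [1, Thms. 2, 3] and for static state-feedback synthesis [1, Cor. 1]. These extend matrix inequalities for ODEs such as those in [3]. The subsequent paper [4] treats the impulse-to-energy and energy-to-peak norms in the same way.

The conditions of [1] rest on one quadratic storage function. Such peak bounds are conservative already for ODEs; see [5] for non-quadratic alternatives and [6] for the sharp loss on the state peak. One can avoid this loss by optimizing the closed-loop response itself. This is done for ODEs with time-domain constraints in [7], and in system level synthesis [8], which has been extended to evolution equations [9]. The resulting controllers are dynamic, however, and in finite dimensions memory can be essential. For the related peak-to-peak criterion, optimal linear state feedback may have arbitrarily high order [10], and the known way to remove the memory uses nonlinear feedback [11]. These methods therefore do not settle the static linear problem posed in [1].

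We show that a parabolic plant can supply the memory itself. Its high spatial frequencies record the recent inputs. If they distinguish the control from the disturbance, a static gain can make them reproduce the response of a dynamic controller. The *contributions* are:

1. A boundary rank condition under which static gains approximate every continuous, integrable, decaying closed-loop response of the parabolic systems of Sec. II-B (Thm. 1). For constant coefficients and a nondegenerate actuator, the condition is also necessary for this property (Thm. 2).
2. An LPI hierarchy that converges to the exact I2P optimum for every PIE satisfying Assumption 1 (Thm. 3).
3. A necessary and sufficient replacement for [1, Cor. 1] on parabolic systems that satisfy both hypotheses (Cor. 1), with examples where the improvement is unbounded (Sec. V).

Several tools are borrowed. The substitution $\tau=e^{-t}$ follows [7], and paying for a residual in the dynamics follows the robust form of [8]. The invariant subspace attached to an output of finite relative degree is from geometric control [12], and the Sylvester equation is from regulator theory [13]. The new step is to construct outputs of any relative degree whose zero dynamics are stable and barely affect the control's impulse response.

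## II. Notation and Preliminaries

The state space is $\mathbb X=\mathbb R^{n_0}\times L_2^n[0,1]$. Matrices and operators carry induced norms, and $\hat f$ is the Laplace transform of $f$. We write $\mathbb E$ for the continuous, integrable functions on $\mathbb R_+$ that vanish at infinity, with norm $\|f\|_{\mathbb E}=\|f\|_{L_1}+\|f\|_\infty$.

### A. The Class of Partial Integral Equations

As in [1], $\Pi_4$ denotes the 4-PI operators. They are built from matrices, polynomial multipliers, and integrals over $[0,s]$, $[s,1]$ and $[0,1]$ with polynomial kernels. They are bounded, map polynomials to polynomials, and preserve Sobolev regularity. We consider

$$\partial_t(\mathcal T\mathbf x)=\mathcal A\mathbf x+\mathcal Bw+\mathcal B_2u,\qquad z=\mathcal C\mathbf x+\mathcal Du,\tag{1}$$

with coefficients in $\Pi_4$, $w(t)\in\mathbb R^{n_w}$ and $u(t)\in\mathbb R^{n_u}$. The PDE state is $x=\mathcal T\mathbf x$.

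**Assumption 1.**

- (a) $\mathcal T$ is injective, and $A=\mathcal A\mathcal T^{-1}$, with domain $\operatorname{ran}\mathcal T$, generates a $C_0$-semigroup on $\mathbb X$.
- (b) $\mathcal B$ is injective, and $\mathcal C=C\mathcal T$ with $C$ bounded.
- (c) Some bounded gain $K$ is *stabilizing*, meaning that $A_K=A+\mathcal B_2K$ is exponentially stable.

Exponential stability survives small bounded perturbations, so we may fix a stabilizing $K_0\in\Pi_4$.

### B. The Class of Parabolic PDEs

The results on static feedback concern

$$\partial_tx=\mathcal Lx+\mathcal Bw+\mathcal B_2u,\qquad \mathcal Lx=(A_2x')'+A_1x'+\mathcal Ex,\qquad \Gamma x=0.\tag{2}$$

Here $A_1(s)$ and $A_2(s)$ are polynomial matrices, $A_2=A_2^\top\succ0$ on $[0,1]$, and $\mathcal E,\mathcal B,\mathcal B_2\in\Pi_4$. Differential terms and boundary values involve only the distributed component of $x$. The operator $\Gamma=(\Gamma_0,\Gamma_1)$ takes values in $\mathbb R^{2n}$. At each end $i\in\{0,1\}$, either $\Gamma_ix=x(i)$ (Dirichlet) or $\Gamma_ix=A_2(i)x'(i)+R_ix(i)$ for a matrix $R_i$ (Robin).

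Let $A$ be the restriction of $\mathcal L$ to the $W_{2,2}$ functions with $\Gamma x=0$. If (2) is PIE-compatible [2], this is the operator of Assumption 1. By the theory of sectorial forms [14], $A$ generates an analytic semigroup and has compact resolvent. Its adjoint is

$$A^*\psi=(A_2\psi')'-(A_1^\top\psi)'+\mathcal E^*\psi,$$

with $\psi=0$ at a Dirichlet end and $A_2\psi'+(R_i-A_1)^\top\psi=0$ at a Robin end. The resolvent of $A$ preserves smoothness, as one sees by solving for $x''$ and iterating.

Put $\bar\Gamma_i\psi=(-1)^{i+1}A_2(i)\psi'(i)$ at a Dirichlet end and $\bar\Gamma_i\psi=(-1)^i\psi(i)$ at a Robin end. For smooth $g$ and $\psi\in D(A^*)$, integration by parts gives

$$\langle g,A^*\psi\rangle=\langle\mathcal Lg,\psi\rangle+(\Gamma g)^\top\bar\Gamma\psi.\tag{3}$$

**Definition 1.** Let $\mathbb F$ be the field of real formal Laurent series in $\lambda^{-1}$, and write formally $(\lambda-\mathcal L)^{-1}=\sum_{i\ge0}\lambda^{-i-1}\mathcal L^i$. For $G:\mathbb R^r\to\mathbb X$ with smooth columns, the **boundary symbol** is

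$$\Gamma_G=\Gamma(\lambda-\mathcal L)^{-1}G\in\mathbb F^{2n\times r}.$$

The **boundary rank condition** is

$$\operatorname{rank}_{\mathbb F}\Gamma_{[\mathcal B\ \mathcal B_2]}>n_w.\tag{4}$$

The leading coefficient shows that (4) holds whenever the real matrix $[\Gamma\mathcal B\ \ \Gamma\mathcal B_2]$ has rank greater than $n_w$. If $n_w<2n$ and $n_u\ge1$, it therefore holds for generic input profiles of any fixed degree at least three. It cannot hold if $n_w\ge2n$.

### C. The Impulse-to-Peak Control Problem

An impulse $w=\delta(t)v$ sets $x(0)=\mathcal Bv$, and a linear controller responds with $u(t)=U(t)v$. For a locally integrable matrix function $U$, define

$$x_U(t)=e^{tA}\mathcal B+\int_0^te^{(t-r)A}\mathcal B_2U(r)\,dr,\qquad z_U=Cx_U+\mathcal DU.$$

The closed-loop I2P norm is $\|z_U\|_\infty$. The static law $u=Kx=K\mathcal T\mathbf x$ produces $U_K(t)=Ke^{tA_K}\mathcal B$.

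**Definition 2.** We call $U$ **admissible** if $x_U$ is bounded, and set

$$\gamma^\star=\inf_{U\text{ admissible}}\|z_U\|_\infty,\qquad \gamma_{\rm st}=\inf_{K\in\Pi_4\text{ stabilizing}}\|z_{U_K}\|_\infty .$$

Clearly $\gamma^\star\le\gamma_{\rm st}$. The first infimum also covers dynamic controllers, time-varying controllers and unbounded gains, whenever their impulse responses are admissible.

## III. Static Feedback in Parabolic PDEs

We compare static and dynamic feedback through the following property, which does not involve the output.

**Definition 3.** Static feedback is **universal** if, for every $U\in\mathbb E$ with $x_U\in\mathbb E$ and every $\epsilon>0$, some stabilizing $K\in\Pi_4$ satisfies

$$\|U_K-U\|_{\mathbb E}+\|x_{U_K}-x_U\|_{\mathbb E}<\epsilon.$$

The pairs $(U,x_U)$ in this definition are exactly those of the form

$$x_U(t)=e^{tA_{K_0}}\mathcal B+\int_0^te^{(t-r)A_{K_0}}\mathcal B_2q(r)\,dr,\qquad U=K_0x_U+q,\qquad q\in\mathbb E.\tag{5}$$

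They depend continuously on $q$ in the norm of $\mathbb E$.

### A. Boundary Traces of the Dual System

For a large parameter $\Lambda$, put

$$\rho=\Lambda^{1/2},\qquad h=\Lambda^{3/4},\qquad \Sigma=(A^*+\Lambda)/h.$$

Constants $c$ may change from line to line but never depend on $\Lambda$.

**Lemma 1.** *Fix $m\ge1$. For all large $\Lambda$ there is a linear map from $y=(y_0,\dots,y_{m-1})\in(\mathbb R^{2n})^m$ to $\psi\in D(A^{*m})$ such that*

$$\bar\Gamma\Sigma^l\psi=y_l\quad(0\le l<m),\qquad \|\Sigma^l\psi\|\le c\|y\|\quad(0\le l\le m).$$

*Proof.* Write $\|\psi\|_\Sigma=\|\psi\|+\|\Sigma\psi\|$.

*Step 1: a resolvent bound.* Let $\psi\in D(A^*)$ be complex. Integration by parts and the inequality $|\psi(i)|^2\le\|\psi\|^2+2\|\psi\|\|\psi'\|$ give

$$|\langle A^*\psi,\psi\rangle+\langle A_2\psi',\psi'\rangle|\le c\|\psi\|(\|\psi\|+\|\psi'\|).$$

Since $A^*=h\Sigma-\rho^2$ and $h\le\rho^2$, taking real and then imaginary parts yields

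$$\|\psi'\|\le c\rho\|\psi\|_\Sigma,\qquad |\operatorname{Im}\langle\Sigma\psi,\psi\rangle|\le c\rho^{-1/2}\|\psi\|\|\psi\|_\Sigma.\tag{6}$$

For $g=(\Sigma\pm\mathrm i)\psi$ it follows that $\|\psi\|\le\|g\|+c\rho^{-1/2}(2\|\psi\|+\|g\|)$. As $A^*$ has compact resolvent, $(\Sigma\pm\mathrm i)^{-1}$ exists and has norm at most $2$ for large $\Lambda$. By partial fractions, $\|f(\Sigma)\|\le c$ for each fixed proper rational function $f$ with poles only at $\pm\mathrm i$.

*Step 2: a trace bound.* For real $\psi$ and $\omega>0$, let $E_\omega(s)=|\psi|^2+\omega^{-2}\psi'^\top A_2\psi'$. Then

$$E_\omega'=\omega^{-2}\Big(2\psi'^\top\big[(A_2\psi')'+\omega^2\psi\big]-\psi'^\top A_2'\psi'\Big).\tag{7}$$

Take $\psi\in D(A^*)$ and $\omega=\rho$. By (6), the square bracket has $L_2$ norm at most $ch\|\psi\|_\Sigma$. Hence

$$\max E_\rho\le\int_0^1(E_\rho+|E_\rho'|)\,ds\le c\rho^{1/2}\|\psi\|_\Sigma^2.$$

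Let $\Theta_i=\rho^{-1}\bar\Gamma_i$ at a Dirichlet end and $\Theta_i=\bar\Gamma_i$ at a Robin end. We have shown that

$$\|\Theta\psi\|\le c\rho^{1/4}\|\psi\|_\Sigma.\tag{8}$$

*Step 3: approximate eigenfunctions.* Fix $0\le j<m$ and $a=(a_0,a_1)\in\mathbb R^{2n}$, and put $\omega^2=\Lambda-jh$. Let $\phi_i$ solve $(A_2\phi_i')'+\omega^2\phi_i=0$. Its Cauchy data at the end $i$ are determined by the adjoint boundary condition and $\Theta_i\phi_i=a_i$. By (7) and Gronwall's inequality, $|\phi_i|+\rho^{-1}|\phi_i'|\le c\|a\|$ on $[0,1]$.

Fix a smooth function $\chi$ equal to $1$ near $0$ and to $0$ near $1$. Define $\Psi_ja=\chi\phi_0+(1-\chi)\phi_1$, with zero ODE component. Then $\Psi_ja\in D(A^*)$. In $(A^*+\omega^2)\Psi_ja$ the second derivatives cancel, leaving only $\phi_i$ and $\phi_i'$ acted on by fixed bounded operators. Therefore

$$\Theta\Psi_j=I,\qquad\|\Psi_j\|\le c,\qquad\|(\Sigma-j)\Psi_j\|\le c\rho/h=c\rho^{-1/2}.\tag{9}$$

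*Step 4: smoothing and interpolation.* Let $f(\sigma)=(1+\sigma^2)^{-m}$. For $l\le m$, write

$$\sigma^lf(\sigma)=j^lf(j)+f_{lj}(\sigma)(\sigma-j).$$

The function $f_{lj}$ is strictly proper with poles only at $\pm\mathrm i$, so $\|f_{lj}(\Sigma)g\|_\Sigma\le c\|g\|$ by Step 1. Now (8) and (9) give

$$\Theta\Sigma^lf(\Sigma)\Psi_j=j^lf(j)I+O(\rho^{-1/4}).$$

The block matrix with these entries, for $0\le l,j<m$, tends to an invertible scaled Vandermonde matrix. Thus $\psi=\sum_jf(\Sigma)\Psi_ja^{(j)}$ attains any prescribed values of $\Theta\Sigma^l\psi$, $l<m$, with coefficients $a^{(j)}$ that are uniformly bounded linear functions of those values. Prescribing $\bar\Gamma$ in place of $\Theta$ only divides some of the values by $\rho$. Finally, Step 1 bounds $\|\Sigma^l\psi\|$ for $l\le m$. ∎

### B. Outputs with Prescribed Relative Degree

For $k\in D(A^{*l})$, define the bounded functional

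$$\kappa_lx=\langle x,(A^*+\Lambda)^lk\rangle.$$

Let $\mathbf e$ be the last unit vector of $\mathbb R^r$.

**Lemma 2.** *Suppose $\|e^{tA}\|\le ce^{-\alpha t}$ with $\alpha>0$. Let $G:\mathbb R^r\to\mathbb X$ have smooth columns and $\operatorname{rank}_{\mathbb F}\Gamma_G=r$.*

*(i) For every $m$, the map $k\mapsto(G^*A^{*l}k)_{0\le l<m}$ from $D(A^{*m})$ to $(\mathbb R^r)^m$ is onto.*

*(ii) For every $N\ge1$ and $\epsilon>0$ there are $\Lambda>0$ and $k\in D(A^{*N})$ such that*

$$\kappa_lG=\delta_{l,N-1}\mathbf e^\top\quad(0\le l<N),\tag{10}$$

$$\|\kappa_Ne^{tA}G\|\le\epsilon e^{-\alpha t}\quad(t\ge0).\tag{11}$$

*Proof.* Let $S$ select $r$ rows so that $S\Gamma_G$ is invertible, and choose $p\ge1$ with $(S\Gamma_G)^{-1}=O(\lambda^{p-1})$. The polynomial matrix

$$P(\lambda)=\sum_{i<p}\lambda^{p-1-i}\Gamma\mathcal L^iG=\lambda^p\Gamma_G+O(\lambda^{-1})$$

satisfies $SP=\lambda^pS\Gamma_G\,(I+O(\lambda^{-2}))$. Hence $\Omega=(SP)^{-1}S$ is a strictly proper rational left inverse of $P$. Expand

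$$P(h\sigma-\Lambda)=\sum_jP_j\sigma^j,\qquad\Omega(h\sigma-\Lambda)=\sum_j\Omega_j\sigma^j.$$

Cauchy's estimate on $|\sigma|=1$ gives $\|\Omega_j\|\le c/\Lambda$.

Given $y_0,\dots,y_{m-1}$, set $y_l=0$ for $l\ge m$. Take $\psi$ from Lemma 1 with $m+p$ in place of $m$, and let $k=A^{*p}\psi$. Applying (3) $p$ times gives

$$G^*\Sigma^lk=\sum_jP_j^\top y_{l+j}+(\mathcal L^pG)^*\Sigma^l\psi\qquad(l<m).$$

Now choose $y_l=\sum_j\Omega_j^\top b_{l+j}$, where $b_l=0$ for $l\ge m$. Since $\Omega P=I$, the first term on the right equals $b_l$. The second has norm at most $c\|y\|\le c\|b\|/\Lambda$.

The map $b\mapsto(G^*\Sigma^lk)_{l<m}$ is therefore $I+O(\Lambda^{-1})$, and it is invertible for large $\Lambda$. Consequently, every $\bar b\in(\mathbb R^r)^m$ equals $(G^*\Sigma^lk)_{l<m}$ for some $k$ with

$$\|\Sigma^mk\|=\|(h\Sigma-\Lambda)^p\Sigma^m\psi\|\le c\Lambda^{p-1}\|\bar b\|.$$

A triangular change of basis from powers of $\Sigma$ to powers of $A^*$ proves (i).

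For (ii), take $m=N+4p+1$ and $\bar b_l=h^{1-N}\delta_{l,N-1}\mathbf e$. Then the identity in (10) holds for all $l<m$, and $\|\kappa_m\|\le c\Lambda^ph^{m-N}$. For $N\le l<m$, the functions $f_l(t)=\kappa_le^{tA}G$ satisfy

$$\dot f_l=-\Lambda f_l+f_{l+1},\qquad f_l(0)=0.$$

Integrating these equations from $l=m-1$ down to $l=N$ gives

$$e^{\alpha t}\|f_N(t)\|\le\frac{c\|\kappa_m\|}{(\Lambda-\alpha)^{m-N}}\le c\Lambda^{p-(m-N)/4}=c\Lambda^{-1/4}.$$

This is below $\epsilon$ for large $\Lambda$. ∎

### C. Equivalence of Static and Dynamic Feedback

**Theorem 1.** *Suppose the PDE (2) is exponentially stabilizable, $\mathcal B$ is injective, and (4) holds. Then static feedback is universal.*

*Proof. Step 1: choosing one actuator direction.* For $K\in\Pi_4$, let $[P\ \ P_2]=K(\lambda-\mathcal L)^{-1}[\mathcal B\ \ \mathcal B_2]$. By the resolvent identity, replacing $\mathcal L$ with $\mathcal L+\mathcal B_2K$ changes the symbol to

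$$\Gamma_{[\mathcal B\ \mathcal B_2]}\begin{bmatrix}I&0\\(I-P_2)^{-1}P&(I-P_2)^{-1}\end{bmatrix}.\tag{12}$$

Thus feedback preserves both the class (2) and condition (4). We absorb $K_0$ into $\mathcal L$, so that $A$ is exponentially stable. We claim that, after a further small feedback,

$$\operatorname{rank}_{\mathbb F}\Gamma_{[\mathcal B\ \beta]}=n_w+1\quad\text{for some }\beta=\mathcal B_2u_0,\ u_0\in\mathbb R^{n_u}.\tag{13}$$

By (4), a generic $V\in\mathbb F^{(n_w+n_u)\times(n_w+1)}$ makes $\Gamma_{[\mathcal B\ \mathcal B_2]}V$ injective and has independent first $n_w$ rows. Column operations bring $V$ to the form $\left[\begin{smallmatrix}I&0\\M&f\end{smallmatrix}\right]$. For matrices of this form, some maximal minor $\Delta(M,f)$ of the product is therefore a nonzero polynomial over $\mathbb F$.

Let $W=(\mathcal B^*\mathcal B)^{-1}\mathcal B^*$ and $[W_1\ \ W_2]=W(\lambda-\mathcal L)^{-1}[\mathcal B\ \ \mathcal B_2]$. The matrix $W_1=\lambda^{-1}I+O(\lambda^{-2})$ is invertible. By (12), under the feedback $K=YW$ the corresponding minor of $\Gamma_{[\mathcal B\ \beta]}$ is

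$$\Delta\big((I-YW_2)^{-1}YW_1,\ (I-YW_2)^{-1}u_0\big).$$

This rational function of $(Y,u_0)$ is nonzero. To see this, choose $(M,f)$ over $\mathbb F$ with $\Delta(M,f)\det(W_1+W_2M)\ne0$, and take

$$Y=M(W_1+W_2M)^{-1},\qquad u_0=(I-YW_2)f.$$

Then $I-W_2Y=W_1(W_1+W_2M)^{-1}$ is invertible, hence so is $I-YW_2$, and the function takes the value $\Delta(M,f)$.

A nonzero polynomial cannot vanish on a product of infinite sets. The minor is therefore nonzero for some real $u_0$ and some real $Y$ small enough to preserve stability. We absorb $YW$ as well, which gives (13).

By (5), it remains to approximate an arbitrary $q\in\mathbb E$ by $Ke^{tA_K}\mathcal B$ with $K$ stabilizing.

*Step 2: a family of targets.* Compactly supported functions are dense in $\mathbb E$. For such a $q$, Weierstrass' theorem approximates $e^tq(t)$ uniformly by polynomials in $e^{-t}$. Splitting the coefficients into rank-one terms and perturbing the exponents, we may assume

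$$q(t)=He^{Ft}J,\qquad F=\operatorname{diag}(\mu_1,\dots,\mu_N),$$

where the $\mu_i$ are distinct negative numbers in the resolvent set of $A$.

Let $H_\theta=(1-\theta)H+\theta u_0\mathbf 1^\top$, where $\mathbf 1$ is the vector of ones. Define $\Pi_\theta:\mathbb R^N\to D(A)$ and $G_\theta$ by

$$A\Pi_\theta+\mathcal B_2H_\theta=\Pi_\theta F,\qquad G_\theta=[\mathcal B-\Pi_\theta J\ \ \ \beta].\tag{14}$$

Both are affine in $\theta$ and have smooth columns.

The columns of $\Pi_1$ are $\pi_i=(\mu_i-A)^{-1}\beta$. From $\Gamma\pi_i=0$ and $\mathcal L\pi_i=\mu_i\pi_i-\beta$, we get $\Gamma_{\pi_i}=-\Gamma_\beta/(\lambda-\mu_i)$. By (13), $\Gamma_{G_1}$ has full column rank. Hence so does $\Gamma_{G_\theta}$ for all but finitely many $\theta$.

Let $\alpha$ be a decay rate of $e^{tA}$, and let $0<\epsilon\le\alpha/4$. Fix $\theta_0\in(0,1)$ such that $\Gamma_{G_{\theta_0}}$ has full column rank and $\|H_{\theta_0}e^{Ft}J-q\|_{\mathbb E}<\epsilon$. Lemma 2(ii), applied to $G_{\theta_0}$, supplies $\Lambda$ and $k_{\theta_0}$. We keep this $\Lambda$ fixed.

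*Step 3: a nondegenerate output.* For $k\in D(A^{*N})$, let $Ox=(\kappa_0x,\dots,\kappa_{N-1}x)^\top$. We need (10) for $G_\theta$ together with invertibility of $O\Pi_\theta$. We first arrange this at $\theta=1$.

As functionals of $k$, the entries of $\kappa_lG_1$ for $l<N$ and the numbers $\kappa_0\pi_i$ are linearly independent. Indeed, after expanding the powers of $A^*+\Lambda$, a relation among them reads

$$\sum_{l<N}\langle G_1a_l,A^{*l}k\rangle+\sum_ib_i\langle\pi_i,k\rangle=0\quad\text{for all }k\in D(A^{*N}).$$

Substitute $k=\chi(A^*)\tilde k$, where $\chi(\lambda)=\prod_i(\lambda-\mu_i)$, and use $(A-\mu_i)\pi_i=-\beta$. Lemma 2(i) with $m=2N$ forces the polynomial identity

$$\chi(\lambda)\sum_la_l\lambda^l=\mathbf e\sum_ib_i\frac{\chi(\lambda)}{\lambda-\mu_i}.$$

Evaluating at $\mu_i$ gives $b_i=0$, and then every $a_l=0$.

Hence some $k_1$ satisfies (10) for $G_1$ and $\kappa_0\Pi_1=\mathbf 1^\top$. Since $\kappa_l\beta=0$ for $l<N-1$, equation (14) gives $\kappa_l\Pi_1=\mathbf 1^\top(F+\Lambda)^l$ for $l<N$. So $O\Pi_1$ is an invertible Vandermonde matrix.

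Write the constraints (10) for $G_\theta$ as $M_\theta k=b$. The map $M_\theta$ is affine in $\theta$, and it is onto at $\theta_0$ and at $1$ by Lemma 2(i). Restrict it to a finite-dimensional subspace of $D(A^{*N})$ that contains $k_{\theta_0}$ and $k_1$, and on which both maps remain onto. Let $\bar k_\theta$ interpolate affinely between these two vectors, and put

$$k_\theta=\bar k_\theta+M_\theta^*(M_\theta M_\theta^*)^{-1}(b-M_\theta\bar k_\theta).$$

This rational curve passes through $k_{\theta_0}$ and $k_1$, and it satisfies the constraints wherever it is defined. Along it, $\det(O\Pi_\theta)$ is rational and nonzero at $1$.

We can therefore choose $\theta$ arbitrarily near $\theta_0$ with $O\Pi_\theta$ invertible. By continuity and the decay of $e^{tA}$, we may also require

$$\|\kappa_Ne^{tA}G_\theta\|\le2\epsilon e^{-\alpha t},\qquad\|H_\theta e^{Ft}J-q\|_{\mathbb E}<\epsilon.\tag{15}$$

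*Step 4: the zero dynamics.* Let $A_z=A-\beta\kappa_N$ and $x(t)=e^{tA_z}x_0$. By (10),

$$\tfrac{d}{dt}\kappa_lx=-\Lambda\kappa_lx+\kappa_{l+1}x-\delta_{l,N-1}\kappa_Nx\qquad(l<N).$$

The terms in $\kappa_N$ cancel, so $\ker O$ is invariant under $e^{tA_z}$.

The signal $\nu=\kappa_Nx$ solves $\nu=\kappa_Ne^{tA}x_0-(\kappa_Ne^{tA}\beta)*\nu$. By (15), $2\epsilon\le\alpha/2$ and Gronwall's inequality,

$$|\nu(t)|\le e^{-\alpha t/2}\sup_{r\ge0}e^{\alpha r}|\kappa_Ne^{rA}x_0|.\tag{16}$$

Variation of constants now shows that $A_z$ is exponentially stable.

*Step 5: the gain.* Define the bounded operators

$$\Xi=(O\Pi_\theta)^{-1}O,\qquad K=H_\theta\Xi-u_0\kappa_N(I-\Pi_\theta\Xi).\tag{17}$$

Then $K\Pi_\theta=H_\theta$, so $A_K\Pi_\theta=\Pi_\theta F$. On $\ker O=\operatorname{ran}(I-\Pi_\theta\Xi)$ we have $\mathcal B_2K=-\beta\kappa_N$. It follows that

$$e^{tA_K}=\Pi_\theta e^{Ft}\Xi+e^{tA_z}(I-\Pi_\theta\Xi),$$

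so $K$ is stabilizing. By (10), $O(\mathcal B-\Pi_\theta J)=0$, which means $\Xi\mathcal B=J$. Therefore

$$Ke^{tA_K}\mathcal B=H_\theta e^{Ft}J-u_0\kappa_Ne^{tA_z}(\mathcal B-\Pi_\theta J).$$

By (15) and (16), the last term has norm at most $2\epsilon\|u_0\|e^{-\alpha t/2}$. Since $u_0$ and $\alpha$ do not depend on $\epsilon$, this approximates $q$ in $\mathbb E$.

Finally, stability is an open condition on $K$, and $K\mapsto Ke^{tA_K}\mathcal B\in\mathbb E$ is continuous at a stabilizing gain. We may thus replace $K$ by a nearby gain with polynomial kernel. ∎

The rank condition is sharp for constant coefficients.

**Theorem 2.** *In (2), let $n_0=0$ and let $A_2$, $A_1$ and $\mathcal E$ be constant matrices. Suppose the PDE is exponentially stabilizable, $\mathcal B$ is injective, and $\Gamma_{\mathcal B_2}\ne0$. Then static feedback is universal if and only if (4) holds.*

*Proof.* Sufficiency is Thm. 1, so suppose (4) fails.

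Let $\mathcal B^{(j)}$ consist of the first $j$ columns of $\mathcal B$. The integer $\operatorname{rank}\Gamma_{[\mathcal B^{(j)}\ \mathcal B_2]}-j$ is positive at $j=0$, is nonpositive at $j=n_w$, and drops by at most one per step. It therefore vanishes for some $j\ge1$. Universality passes from $\mathcal B$ to $\mathcal B^{(j)}$, so we may assume that the rank in (4) equals $n_w$.

The input profiles lie in a space $\mathbb P$ of all vector polynomials up to some degree, and this space is $\mathcal L$-invariant. Put $N=\dim\mathbb P$. The symbol is the rational matrix $\Gamma(\lambda-\mathcal L|_{\mathbb P})^{-1}[\mathcal B\ \ \mathcal B_2]$. Let $[P\ \ P_2]$ consist of $n_w$ rows that span its row space.

Choose a half-line $\mathcal I\subset(0,\infty)$ on which:

- $[P\ \ P_2]$ has full row rank and the same kernel as the symbol, and $P_2\ne0$;
- $\lambda-A$, $\lambda-\mathcal L|_{\mathbb P}$ and $I+K_0(\lambda-A_{K_0})^{-1}\mathcal B_2$ are invertible.

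For bounded $U$, let $d_U=\det(P+P_2\hat U)$ on $\mathcal I$.

Let $K$ be stabilizing. We claim that $d_{U_K}(\lambda)=0$ exactly when

$$(\lambda-\mathcal L-\mathcal B_2K)g=\mathcal Bv,\qquad\Gamma g=0\tag{18}$$

has a nonzero solution $(g,v)\in\mathbb P\times\mathbb R^{n_w}$. If $(P+P_2\hat U_K)v=0$, then

$$g=(\lambda-\mathcal L|_{\mathbb P})^{-1}(\mathcal B+\mathcal B_2\hat U_K)v$$

satisfies $\Gamma g=0$. Thus $g\in D(A)$, and invertibility of $\lambda-A$ gives $g=(\lambda-A_K)^{-1}\mathcal Bv$, which is (18). Conversely, a nonzero solution of (18) has $g=(\lambda-A_K)^{-1}\mathcal Bv$, so $v\ne0$ and $Kg=\hat U_Kv$. The displayed formula for $g$ follows, and $\Gamma g=0$ gives $(P+P_2\hat U_K)v=0$.

The maximal minors of the pencil (18) have degree at most $N$. Hence $d_{U_K}$ either vanishes identically on $\mathcal I$ or has at most $N$ zeros there.

On the other hand, at each $\lambda\in\mathcal I$ the function $Y\mapsto\det(P+P_2Y)$ takes both signs. Full row rank gives a $Y$ at which it is nonzero. Since $P_2\ne0$, it is affine and nonconstant along some rank-one line through that $Y$. Moreover, by (5),

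$$\hat U=\hat U_{K_0}+\big(I+K_0(\lambda-A_{K_0})^{-1}\mathcal B_2\big)\hat q,$$

so $\hat U$ can be prescribed at finitely many points of $\mathcal I$.

Choose $U$ so that $d_U$ alternates in sign at $N+2$ points. For every input uniformly close to $U$, the determinant has at least $N+1$ zeros and does not vanish identically. No such input is of the form $U_K$. ∎

## IV. Linear PI Inequality Formulations

We return to an arbitrary PIE (1) satisfying Assumption 1; it need not be parabolic. Besides $K_0$, fix $\mathcal P\in\Pi_4$ with $\mathcal P\succeq0$ and

$$\|(C+\mathcal DK_0)e^{tA_{K_0}}x\|\le\|\mathcal P^{1/2}x\|\qquad(t\ge0,\ x\in\mathbb X).\tag{19}$$

Every sufficiently large multiple of the identity qualifies. So does $\gamma^2\mathcal Q$ for any solution $(\gamma,\mathcal Q)$ of [1, Thm. 2(i)] for the loop closed by $K_0$.

At level $d$, the decision variables are two scalars $\gamma_0,\gamma_1$ and three polynomials of degree at most $d$ in $\tau$:

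- a scalar $\eta(\tau)$;
- a matrix $V(\tau)\in\mathbb R^{n_u\times n_w}$;
- an operator $\mathcal X(\tau):\mathbb R^{n_w}\to\mathbb X$ whose columns are polynomials of degree at most $d$ in $s$.

Define

$$Z=\tau(\mathcal C\mathcal X+\mathcal DV),\qquad\mathcal R_0=\mathcal B-\mathcal T\mathcal X(1),\qquad\mathcal R=\mathcal T\partial_\tau(\tau\mathcal X)+\mathcal A\mathcal X+\mathcal B_2V.$$

Let $\gamma^{(d)}$ be the infimum of the cost $\gamma_0+\gamma_1+\int_0^1\eta\,d\tau$ subject to

$$\begin{bmatrix}\gamma_0I&Z^\top\\Z&\gamma_0I\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\gamma_1I&\mathcal R_0^*\mathcal P\\\mathcal P\mathcal R_0&\gamma_1\mathcal P\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\eta I&\mathcal R^*\mathcal P\\\mathcal P\mathcal R&\eta\mathcal P\end{bmatrix}\succeq0\tag{20}$$

for all $\tau\in[0,1]$. These inequalities are affine in the variables. They say that

$$\|Z(\tau)\|\le\gamma_0,\qquad\|\mathcal P^{1/2}\mathcal R_0\|\le\gamma_1,\qquad\|\mathcal P^{1/2}\mathcal R(\tau)\|\le\eta(\tau).$$

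Each level is exactly a finite semidefinite program. The columns of $\mathcal R_0$ and $\mathcal R$ lie in a fixed finite-dimensional polynomial space, on which $\mathcal P$ can be replaced by its Gram matrix. Furthermore, a symmetric matrix polynomial of degree at most $2j$ is positive semidefinite on $[0,1]$ if and only if it equals $S_0+\tau(1-\tau)S_1$, where $S_0$ and $S_1$ are matrix sums of squares of degrees at most $2j$ and $2j-2$ [15].

**Theorem 3.** *Let Assumption 1 and (19) hold.*

*(i) Every solution of (20) at level $d$ yields an exponentially stabilizing, time-invariant state-feedback controller of order $(d+1)n_w$ whose closed-loop I2P norm is at most the cost.*

*(ii) The sequence $\gamma^{(d)}$ is nonincreasing and converges to $\gamma^\star$.*

*Proof of (i).* Put $\tau=e^{-t}$ and write

$$q(t)=\tau\big(V(\tau)-K_0\mathcal T\mathcal X(\tau)\big)=He^{Ft}J,\qquad F=-\operatorname{diag}(1,\dots,d+1)\otimes I_{n_w}.$$

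With $W=(\mathcal B^*\mathcal B)^{-1}\mathcal B^*$, use the controller

$$\dot\zeta=F\xi-JW(\mathcal A\mathbf x+\mathcal B_2u),\qquad\xi=\zeta+JW\mathcal T\mathbf x,\qquad u=K_0\mathcal T\mathbf x+H\xi.$$

In the coordinates $(x,\xi)$, the closed loop is the exponentially stable cascade

$$\dot x=A_{K_0}x+\mathcal B_2H\xi+\mathcal Bw,\qquad\dot\xi=F\xi+Jw.$$

Its impulse response is (5) with this $q$. The error $\tilde x=x_U-\tau\mathcal T\mathcal X(\tau)$ is the mild solution of

$$\dot{\tilde x}=A_{K_0}\tilde x+\tau\mathcal R(\tau),\qquad\tilde x(0)=\mathcal R_0,$$

and $z_U=Z+(C+\mathcal DK_0)\tilde x$. By (19) and (20),

$$\|z_U(t)\|\le\gamma_0+\gamma_1+\int_0^\infty e^{-r}\eta(e^{-r})\,dr=\gamma_0+\gamma_1+\int_0^1\eta\,d\tau.$$

*Proof of (ii).* The feasible sets are nested, and (i) gives $\gamma^{(d)}\ge\gamma^\star$. Let $U$ be admissible with $\|z_U\|_\infty<\gamma$. We construct a solution of (20) with cost below $\gamma$.

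First we make the state integrable. For small $a>0$, let

$$y_a(t)=a\int_0^te^{(t-r)A_{K_0}}e^{-ar}x_U(r)\,dr.$$

Since $x_U$ is bounded, $\|y_a(t)\|\le cae^{-at}$ with $c$ independent of $a$. The input $e^{-at}U+K_0y_a$ has state $e^{-at}x_U+y_a$, and its output peak is at most $\|z_U\|_\infty+ca$. We may therefore assume $x_U\in L_1$.

Next we smooth the trajectory. Let $\varphi$ be a smooth probability density supported in $(0,\delta)$. Put $\bar x(t)=\int\varphi(r)x_U(t+r)\,dr$, and define $\bar U$ in the same way. This pair is a smooth mild solution of $\dot{\bar x}=A\bar x+\mathcal B_2\bar U$, hence a classical one. Its output peak is at most $\|z_U\|_\infty$, and $\bar x(0)\to\mathcal B$ as $\delta\to0$. For real $\lambda$ in the resolvent set of $A$, the operator $\lambda\mathcal T-\mathcal A$ is a bounded bijection. Thus the PIE state

$$\bar{\mathbf x}=\mathcal T^{-1}\bar x=(\lambda\mathcal T-\mathcal A)^{-1}(\lambda\bar x-\dot{\bar x}+\mathcal B_2\bar U)$$

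is also smooth in time.

Now we truncate. Let $\chi:\mathbb R_+\to[0,1]$ be smooth and compactly supported, with $\chi(0)=1$. For $T>0$ and $t=-\log\tau$, define

$$\tau\mathcal X(\tau)=\chi(t/T)\bar{\mathbf x}(t),\qquad\tau V(\tau)=\chi(t/T)\bar U(t).$$

These functions vanish near $\tau=0$ and are smooth on $[0,1]$. They satisfy

$$\|Z\|\le\|z_U\|_\infty,\qquad\mathcal R_0=\mathcal B-\bar x(0),\qquad\int_0^1\|\mathcal R\|\,d\tau\le T^{-1}\|\chi'\|_\infty\|x_U\|_{L_1}.$$

For small $\delta$ and large $T$, it follows that

$$\max_\tau\|Z\|+\|\mathcal P^{1/2}\mathcal R_0\|+\int_0^1\|\mathcal P^{1/2}\mathcal R\|\,d\tau<\gamma.$$

All PIE coefficients are bounded, so this inequality survives approximation of $\mathcal X$ in $C^1([0,1])$ and of $V$ in $C([0,1])$. Approximate them by polynomials in $\tau$, and then approximate the finitely many coefficients of $\mathcal X$ by polynomials in $s$. Finally, take for $\eta$ a sufficiently close polynomial majorant of the continuous function $\|\mathcal P^{1/2}\mathcal R(\tau)\|$. ∎

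For an exponentially stable PIE without control input, $\gamma^\star$ is the I2P norm, so Thm. 3 is also an exact analysis result. With $\mathcal P=\gamma^2\mathcal Q$, the choice $\mathcal X=0$ recovers the bound of [1, Thm. 2(i)].

### A. Optimal Static State-Feedback Controller Synthesis

Combining Thms. 1 and 3 gives a necessary and sufficient condition for static synthesis.

**Corollary 1.** *Let (1) represent a parabolic PDE (2). Suppose that Assumption 1, the rank condition (4) and the bound (19) hold. For each $\gamma>0$, the following are equivalent.*

*(i) For some $K\in\Pi_4$, the static feedback $u=K\mathcal T\mathbf x$ is exponentially stabilizing and gives a closed-loop I2P norm less than $\gamma$.*

*(ii) Some admissible $U$ has $\|z_U\|_\infty<\gamma$.*

*(iii) For some $d$, the LPIs (20) have a solution with cost less than $\gamma$.*

*In particular, $\gamma_{\rm st}=\gamma^\star=\lim_{d\to\infty}\gamma^{(d)}$.*

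*Proof.* Taking $U=U_K$ shows that (i) implies (ii), and Thm. 3(ii) shows that (ii) implies (iii). Given (iii), the proof of Thm. 3(i) provides a response of the form (5) with $\|z_U\|_\infty<\gamma$. By Thm. 1, static responses approximate $(U,x_U)$ uniformly. Since $C$ is bounded, the strict inequality is preserved, which gives (i). ∎

## V. Examples

We compare Cor. 1 with [1, Cor. 1] analytically, on the equation

$$\partial_tx=\partial_s^2x+ax+b(s)w+su,\qquad x(t,0)=x(t,1)=0,\qquad z=u.\tag{21}$$

Here $\Gamma_{\mathcal B_2}=(0,1)^\top/(\lambda-a)$, and the first entry of $\Gamma_{\mathcal B}$ is $\sum_ib^{(2i)}(0)(\lambda-a)^{-i-1}$. Thus (4) holds exactly when the polynomial $b$ is not odd.

Assume that no eigenvalue $\lambda_j=a-\pi^2j^2$ is zero, and let $\lambda_1,\dots,\lambda_N$ be the positive ones. Every mode is actuated, so (21) is stabilizable. A bounded $U$ is admissible exactly when

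$$\hat U(\lambda_j)=-r_j\quad(j\le N),\qquad r_j=\frac{\langle b,\sin j\pi s\rangle}{\langle s,\sin j\pi s\rangle}.\tag{22}$$

Any values $r_1,\dots,r_N$ are attained by a polynomial with $b(0)=b(1)=0$ and $b''(0)\ne0$, because the linear functionals involved are independent. We use such a $b$, so Cor. 1 applies.

### A. A Lower Bound for the Quadratic Conditions

For (21), the conditions of [1, Cor. 1(ii)] require $\mathcal T\mathcal Q$ to be self-adjoint and

$$(\mathcal A\mathcal Q+\mathcal B_2\mathcal Z)+(\mathcal A\mathcal Q+\mathcal B_2\mathcal Z)^*\preceq0,\qquad\mathcal B\mathcal B^*\preceq\gamma^2\mathcal T\mathcal Q,\qquad\mathcal Z^*\mathcal Z\preceq\mathcal T\mathcal Q.\tag{23}$$

A solution of [1, Cor. 1(i)] gives the solution $(\mathcal Q\mathcal T^*,\mathcal Z\mathcal T^*)$ of (23), so it suffices to treat (23).

**Lemma 3.** *If (23) is feasible, then every $f(t)=\sum_{j\le N}f_je^{-\lambda_jt}$ satisfies*

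$$\Big|\sum_jf_jr_j\Big|\le\gamma\sup_{\omega\in\mathbb R}|\hat f(\mathrm i\omega)|.\tag{24}$$

*Proof.* Let $\Phi$ extract the first $N$ modal coefficients, and let $L=\operatorname{diag}(\lambda_j)$, so that $\Phi\mathcal A=L\Phi\mathcal T$. Put $Y=\Phi\mathcal T\mathcal Q\Phi^*\succeq0$. The last inequality in (23) gives $\mathcal Z\Phi^*=KY$ for a row vector $K$ with $KYK^\top\le1$. With $L_K=L+\Phi\mathcal B_2K$, the first gives $L_KY+YL_K^\top\preceq0$.

Hence $e^{tL_K^\top}$ induces a contraction semigroup on $\mathbb R^N/\ker Y$ with inner product $y^\top Yy'$. In this space $K^\top$ has norm at most $1$, and the functional $(\Phi\mathcal B)^\top$ has norm at most $\gamma$. In particular, $e^{tL_K}\Phi\mathcal B$ is bounded, so $U=Ke^{tL_K}\Phi\mathcal B$ satisfies (22).

A contraction semigroup $S(t)$ on a Hilbert space has a unitary dilation [16], and therefore $\|\int_0^\infty f(t)S(t)\,dt\|\le\sup_\omega|\hat f(\mathrm i\omega)|$. Applying this bound to $\int_0^\infty fU\,dt=-\sum_jf_jr_j$ gives (24). ∎

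### B. Impulse-to-Peak Norm Optimal Static Feedback

**Example 1 (Two unstable modes).** Let $a=7\pi^2$ and $r_1=r_2=1$. With $\mu=3\pi^2$, the unstable eigenvalues are $2\mu$ and $\mu$. The function

$$\hat f(\lambda)=\frac{3\mu\lambda}{(\lambda+\mu)(\lambda+2\mu)}$$

has modulus at most $1$ on the imaginary axis, and $f_1+f_2=3\mu$. By Lemma 3, the conditions of [1] certify no level below $9\pi^2\approx88.8$, at any polynomial degree.

To find the true optimum, let $\vartheta=1-1/\sqrt2$ and $g(t)=e^{-2\mu t}-\vartheta e^{-\mu t}$. The input $U=-(1+\sqrt2)\mu\operatorname{sgn}g$ satisfies

$$\hat U(j\mu)=-(1+\sqrt2)(1-2\vartheta^j)/j=-1\qquad(j=1,2),$$

so it is admissible. By (22), all bounded admissible inputs share the same value of $\int gU\,dt$, and this one attains equality in Hölder's inequality. It is therefore optimal, and Cor. 1 gives

$$\gamma_{\rm st}=\lim_{d\to\infty}\gamma^{(d)}=3(1+\sqrt2)\pi^2\approx71.5.$$

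**Example 2 (An unbounded gap).** Let $a=\pi^2(N^2+\tfrac12)$ and $r_j=-\int_0^{1/a}e^{-\lambda_jt}\,dt$. The indicator function of $[0,1/a]$ is admissible, so Cor. 1 gives $\gamma_{\rm st}\le1$ for every $N$.

Suppose that (23) were feasible with one fixed $\gamma$ for infinitely many $N$. After rescaling time by $a$, (24) becomes

$$\Big|\int_0^1f\,dt\Big|\le\gamma\sup_\omega|\hat f(\mathrm i\omega)|\tag{25}$$

for $f$ in the span of the functions $e^{-\lambda_jt/a}$, $j\le N$.

The points $\lambda_j/a$ fill $(0,1)$ with gaps $O(1/N)$. By uniqueness of the Laplace transform, the functions $e^{-\mu t}$ with $0<\mu<1$ span a dense subspace of $L_1(\mathbb R_+)$. Hence (25) would hold for every $f\in L_1(\mathbb R_+)$.

Take $f(t)=1/(1-t)$ for $\epsilon<|1-t|<1$, and $f(t)=0$ elsewhere. Then

$$\int_0^1f\,dt=\log\frac1\epsilon,\qquad|\hat f(\mathrm i\omega)|=2\Big|\int_\epsilon^1\frac{\sin\omega r}{r}\,dr\Big|<4.$$

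This contradicts (25) for small $\epsilon$. The best level certifiable by [1, Cor. 1] therefore tends to infinity with $N$, while the static optimum stays at most $1$.

## VI. Conclusion

For PIEs satisfying Assumption 1, we obtained semidefinite programs whose values converge to the exact I2P optimum. For parabolic systems (2) that also satisfy the boundary rank condition, static gains with polynomial kernels approach the same value, so the existence of a static controller meeting a strict bound has an exact convex characterization. The approximation in Thm. 1 holds in $L_1\cap L_\infty$, so it also preserves any finite set of strict $H_2$, $H_\infty$ and peak-to-peak bounds from $w$ to bounded outputs.

The results have limits. Point outputs are not covered, and no convergence rate in $d$ is proved. The static gain (17) may be very large, and we do not bound its size or its robustness to model error. When (4) fails, Thm. 3 still gives nearly optimal dynamic controllers, but we do not determine the static optimum for a given output.
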